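\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{A short proof of the limit theorem for long memory processes observed at renewal times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ould Haye and Philippe showed that the standardized sums of a long memory linear process observed at renewal times converge either to a normal law or to a Normal Variance Mixture, according to the tail of the sampling intervals. We give a short proof of their whole theorem, boundary cases included. A normalization defined by the Laplace transform treats all sampling laws together. An elementary variance bound, applied one lag at a time, then covers the very heavy tails, the critical tail and the behaviour of the mixture at both ends of its range.
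\end{abstract}

\section{Introduction}

Time series in astronomy, finance or medicine are often recorded at uneven dates. A simple model for such data is
\begin{equation}\label{sampled}
Y_k=X_{T_k},\qquad k=1,2,\ldots,
\end{equation}
where $X$ is stationary and $T$ is an independent renewal process. \citet{PV} showed that the memory of $X$ is preserved when the sampling intervals have a finite mean, and that heavy tails can weaken or destroy it. \citet{PRV} studied the sampling of continuous-time processes.

For a linear process with memory parameter $d$ and sampling intervals with tail index $\alpha$, \citet[Theorem 1]{OP} found the limit law of the standardized sums of $Y_k$. It is a Normal Variance Mixture if $1-2d<\alpha<1$, and it is normal otherwise. Their proof conditions on $T$ and studies the conditional variance in five cases: finite mean, $\alpha=1$, $1-2d<\alpha<1$, summable covariances, and $\alpha=1-2d$ with non-summable covariances. It uses four inverse moment estimates, the ergodic theorem, a convergence theorem for integral functionals and, in the last case, a long covariance computation. The continuous-time extension in \citet{OP2} follows the same five cases, and we know of no other proof.

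In this paper, we prove the theorem again, with two cases and without using any result of these papers. We keep from \citet{OP} the reduction to the conditional variance, its expression as a double integral, the bound on the coefficients of the innovations, and the comparison of the moments of the limit with those of an inverse stable variable. There are three simplifications.

First, we normalize $T_n$ through its Laplace transform instead of a quantile. One application of dominated convergence then gives the limits of all inverse moments. The finite mean case and the case $\alpha=1$ become instances of $\alpha>1-2d$, which is settled by Scheff\'e's lemma. Second, we group the terms of the conditional variance by lag. The terms of lag $h$ are $h$-dependent, and the triangle inequality in $L^2$ settles the whole range $\alpha\le1-2d$. The same bound in continuous time shows that the mixture becomes normal at both ends of its range. Third, we divide the sums by their deterministic standard deviation from the start, so that no asymptotic independence has to be proved.

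Section 2 deals with the renewal process and the covariance of $Y$. Section 3 states and proves the theorem. The two lemmas are proved in Section 4.

\section{Renewal sampling and covariances}

Let $X_t$, $t\in\mathbb Z$, be a centered covariance-stationary process whose covariance function satisfies
\begin{equation}\label{cov}
\sigma_X(h)\sim\tilde C_d\,h^{-r}\quad\textrm{as }h\to\infty,\qquad r:=1-2d\in(0,1),\quad\tilde C_d>0.
\end{equation}
Let $T_0=0$ and $T_k=\Delta_1+\cdots+\Delta_k$, where the $\Delta_j$ are i.i.d., take values in $\{1,2,\ldots\}$ and are independent of $X$. We assume that
\begin{equation}\label{tail}
\E(\Delta_1)<\infty\qquad\textrm{or}\qquad P(\Delta_1>k)=k^{-\alpha}\ell(k),
\end{equation}
with $0<\alpha\le1$ and $\ell$ slowly varying. \emph{When $\E(\Delta_1)<\infty$ we set $\alpha=1$.} Throughout, $\theta=r/\alpha$, and $c,C$ are positive constants whose values may vary.

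Let $L$ be the subordinator with $\E(e^{-sL_t})=e^{-ts^\alpha}$. It is the standard stable subordinator if $\alpha<1$, and $L_t=t$ if $\alpha=1$. In both cases $L$ is strictly increasing and $L_t$ has the law of $t^{1/\alpha}L_1$.

We use three classical facts on regular variation; see \citet{BGT}, Propositions 1.5.8 and 1.5.9a and Theorems 1.7.1 and 1.5.12.
\begin{itemize}
\item[(R1)] Let $w>0$ be locally bounded and regularly varying with index $-\gamma$. If $\gamma<1$, then $\int_0^xw\sim xw(x)/(1-\gamma)$. If $\gamma\ge1$, then $\int_0^xw$ is slowly varying. The same holds for sums.
\item[(R2)] If $U$ is continuous, nondecreasing and regularly varying with index $\rho\ge0$, and $U(0)=0$, then $\int_0^\infty e^{-sx}dU(x)\sim\Gamma(1+\rho)U(1/s)$ as $s\downarrow0$.
\item[(R3)] The inverse of a continuous, strictly increasing, regularly varying function with index $\alpha>0$ is regularly varying with index $1/\alpha$.
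\end{itemize}

The function $\phi(s)=-\log\E(e^{-s\Delta_1})$ is a continuous increasing bijection of $[0,\infty)$. We define $b_n$ by
\begin{equation}\label{bn}
\phi(1/b_n)=1/n.
\end{equation}

\begin{lem}\label{renewal}
Assume (\ref{tail}).\\
(i) The sequence $b_n$ is regularly varying with index $1/\alpha$, and the finite-dimensional distributions of $(T_{\lceil nx\rceil}/b_n)_{x\ge0}$ converge to those of $L$.\\
(ii) For every $p>0$,
\begin{equation}\label{mu}
\E\left[(T_n/b_n)^{-p}\right]\to\mu_p:=\E(L_1^{-p})=\frac{\Gamma(1+p/\alpha)}{\Gamma(1+p)}.
\end{equation}
\end{lem}
\begin{proof}
See Section 4.
\end{proof}

\begin{prop}\label{covY}
Assume (\ref{cov}) and (\ref{tail}), and let $\sigma_Y(h)=\E(\sigma_X(T_h))$ be the covariance function of $Y$. As $h\to\infty$,
$$
\sigma_Y(h)\sim\E|\sigma_X(T_h)|\sim\tilde C_d\,\mu_r\,b_h^{-r},\qquad
\E\left(\sigma_X^2(T_h)\right)\sim\tilde C_d^2\,\mu_{2r}\,b_h^{-2r}.
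$$
\end{prop}
\begin{proof}
Since $T_h\ge h$, the ratio $\sigma_X(T_h)/T_h^{-r}$ tends to $\tilde C_d$ uniformly on the probability space. Apply (\ref{mu}) with $p=r$ and $p=2r$.
\end{proof}

\section{Limiting distribution of the sums of the sampled process}

From now on,
\begin{equation}\label{linear}
X_t=\sum_{i=0}^\infty a_i\epsilon_{t-i},\qquad a_i\sim C_d\,i^{d-1},\quad C_d>0,\quad0<d<\tfrac12,
\end{equation}
where the $\epsilon_j$ are i.i.d., centered, of finite nonzero variance and independent of $T$. As the sums will be standardized, we may take $\Var(\epsilon_0)=1$. Such a process satisfies (\ref{cov}); see \citet[Proposition 3.2.1]{GKS}. The conditional variance of $\sum_{k=1}^nY_k$ given $T$ is
\begin{equation}\label{Q}
Q_n=\sum_{k,l=1}^n\sigma_X(T_k-T_l)=n\sigma_X(0)+2\sum_{h=1}^{n-1}A_{n,h},\qquad
A_{n,h}:=\sum_{k=1}^{n-h}\sigma_X(T_{k+h}-T_k).
\end{equation}
The conditional mean is zero, so that
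\begin{equation}\label{v}
v_n:=\Var\left(\sum_{k=1}^nY_k\right)=\E(Q_n)=n\sigma_X(0)+2\sum_{h=1}^{n-1}(n-h)\sigma_Y(h).
\end{equation}
Put
$$
S_n=v_n^{-1/2}\sum_{k=1}^nY_k,\qquad R_n=Q_n/v_n.
$$
The next two statements hold for any law of $\Delta_1$ on the positive integers.

\begin{lem}\label{lower}
We have $\liminf_{n\to\infty}v_n/n>0$.
\end{lem}
\begin{proof}
See Section 4.
\end{proof}

\begin{prop}\label{reduction}
For every real $t$, $\E(e^{itS_n})-\E(e^{-t^2R_n/2})\to0$ as $n\to\infty$.
\end{prop}
\begin{proof}
We carry out the usual characteristic function proof of the central limit theorem, conditionally on $T$. With $a_i=0$ for $i<0$,
$$
S_n=\sum_{j\in\mathbb Z}c_{n,j}\epsilon_j,\qquad c_{n,j}=v_n^{-1/2}\sum_{k=1}^na_{T_k-j},\qquad\sum_{j\in\mathbb Z}c_{n,j}^2=R_n.
$$
The integers $T_1-j,\ldots,T_n-j$ are distinct, and $|a_i|\le C(1+i)^{d-1}$ for $i\ge0$. Hence
$$
\sup_j|c_{n,j}|\le\delta_n:=Cv_n^{-1/2}\sum_{i=1}^ni^{d-1},
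$$
where $\delta_n$ is deterministic and, by Lemma \ref{lower}, is $O(n^{d-1/2})$. Let $\chi$ be the characteristic function of $\epsilon_0$. Since $\chi(u)=1-u^2/2+o(u^2)$,
$$
\omega(\delta):=\sup_{0<|u|\le\delta}u^{-2}\left|\chi(u)-e^{-u^2/2}\right|\to0\qquad\textrm{as }\delta\downarrow0.
$$
We have $\E(e^{itS_n}|T)=\prod_j\chi(tc_{n,j})$, and $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$ for numbers in the unit disc. Therefore, for $t\ne0$,
$$
\left|\E(e^{itS_n}|T)-e^{-t^2R_n/2}\right|\le\sum_j\left|\chi(tc_{n,j})-e^{-t^2c_{n,j}^2/2}\right|\le t^2\omega(|t|\delta_n)R_n.
$$
Take expectations and use $\E(R_n)=1$.
\end{proof}

For $r<\alpha\le1$, define
\begin{equation}\label{Z}
Z(\alpha,d)=C_{\alpha,r}\int_{[0,1]^2}|L_x-L_y|^{-r}dxdy,
\end{equation}
where
$$
C_{\alpha,r}=\frac{(1-\theta)(2-\theta)}{2\mu_r}=(\alpha-r)(2\alpha-r)\frac{\Gamma(r)}{2\alpha\Gamma(r/\alpha)}.
$$
Since $\E|L_x-L_y|^{-r}=\mu_r|x-y|^{-\theta}$, we have $\E(Z(\alpha,d))=1$. In particular $Z(1,d)$, which is not random, equals $1$.

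\begin{thm}[Ould Haye and Philippe]\label{main}
Let $X$ be given by (\ref{linear}) and $Y$ by (\ref{sampled}), and assume (\ref{tail}).\\
(i) If $\E(\Delta_1)<\infty$, or $\alpha=1$, or $0<\alpha\le1-2d$, then $S_n\overset{\mathcal D}{\to}\mathcal N(0,1)$.\\
(ii) If $1-2d<\alpha<1$, then $S_n\overset{\mathcal D}{\to}\sqrt{Z(\alpha,d)}\,N$, where $N$ is standard normal and independent of $L$.\\
(iii) For $1-2d<\alpha<1$, the law of $Z(\alpha,d)$ is determined by its moments. Moreover, $Z(\alpha,d)\overset{P}{\to}1$ as $\alpha\downarrow1-2d$ and as $\alpha\uparrow1$.
\end{thm}

\noindent{\bf Proof of Theorem \ref{main}.} If $Z\ge0$ is independent of $N$, the characteristic function of $\sqrt ZN$ is $\E(e^{-t^2Z/2})$. By Proposition \ref{reduction}, and because $Z(1,d)=1$, parts (i) and (ii) follow from
\begin{align}
R_n&\overset{\mathcal D}{\to}Z(\alpha,d)&&\textrm{if }r<\alpha\le1,\label{above}\\
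\Var(R_n)&\to0&&\textrm{if }0<\alpha\le r.\label{below}
\end{align}
Recall that $b_h^{-r}$ is regularly varying with index $-\theta$. We write $\sd(W)=\|W-\E W\|_2$ for the standard deviation, which satisfies Minkowski's inequality.

\medskip
\noindent{\bf Proof of (\ref{above}).} Here $\theta<1$. Let $G_n(x)=T_{\lceil nx\rceil}/b_n$ and, on $[0,1]^2$,
$$
F_n(x,y)=b_n^r\,\sigma_X\big(b_n|G_n(x)-G_n(y)|\big),\qquad F(x,y)=\tilde C_d|L_x-L_y|^{-r}.
$$
Then $\int F_n=b_n^rQ_n/n^2$, so that
\begin{equation}\label{ratios}
R_n=\frac{\int F_n}{\E\int F_n},\qquad Z(\alpha,d)=\frac{\int F}{\E\int F}.
\end{equation}
The paths of $G_n$ and $L$ are determined by their values at rational points. By Lemma \ref{renewal}(i) and Skorokhod's representation theorem in $\mathbb R^{\mathbb Q\cap[0,1]}$, we can realize these processes, each with its own law, so that almost surely $G_n(x)\to L_x$ for all rational $x\in[0,1]$. By monotonicity, the convergence extends to all continuity points of $L$, hence to all but countably many $x$. Since $L$ is strictly increasing and $b_n\to\infty$, (\ref{cov}) gives $F_n\to F$ almost everywhere for $dx\,dy\,dP$.

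Next, $b_n^r/n\to0$, so Proposition \ref{covY} and (R1) give
\begin{align*}
\E\int|F_n|&=\frac{b_n^r}{n^2}\left(n\sigma_X(0)+2\sum_{h=1}^{n-1}(n-h)\E|\sigma_X(T_h)|\right)\\
&\to2\tilde C_d\,\mu_r\left(\frac1{1-\theta}-\frac1{2-\theta}\right)=\E\int F.
\end{align*}
By Scheff\'e's lemma, almost everywhere convergence and convergence of the $L^1$ norms imply $\E\int|F_n-F|\to0$. Thus $\int F_n\to\int F$ in $L^1(P)$, and (\ref{above}) follows from (\ref{ratios}).

\medskip
\noindent{\bf Proof of (\ref{below}).} Here $\theta\ge1$, so $V_n=\sum_{h=1}^nb_h^{-r}$ is slowly varying by (R1). The terms of $A_{n,h}$ in (\ref{Q}) all have the law of $\sigma_X(T_h)$, and two of them are independent when their indices differ by at least $h$. Hence at most $2nh$ covariances are nonzero, and by Proposition \ref{covY},
\begin{equation}\label{lag}
\Var(A_{n,h})\le2nh\Var(\sigma_X(T_h))\le Cnh\,b_h^{-2r}.
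\end{equation}
Add the standard deviations and split the sum at $h=\eta n$, where $0<\eta<1$:
$$
\sd(Q_n)\le Cn\sum_{h=1}^n\sqrt{h/n}\;b_h^{-r}\le Cn\left(\sqrt\eta\,V_n+V_n-V_{\lfloor\eta n\rfloor}\right).
$$
As $V_{\lfloor\eta n\rfloor}\sim V_n$ and $\eta$ is arbitrary, $\sd(Q_n)=o(nV_n)$.

On the other hand, $\sigma_Y(h)\ge cb_h^{-r}$ for all but finitely many $h$, so (\ref{v}) gives $v_n/n\ge cV_{\lfloor n/2\rfloor}-C$. With Lemma \ref{lower}, this yields $V_n\sim V_{\lfloor n/2\rfloor}=O(v_n/n)$. Therefore $\sd(Q_n)=o(v_n)$, which is (\ref{below}).

\medskip
\noindent{\bf Proof of (iii).} Write $Z=Z(\alpha,d)$ and group (\ref{Z}) by lag:
\begin{equation}\label{Zlag}
Z=(1-\theta)(2-\theta)\int_0^1t^{-\theta}\left(\int_0^{1-t}\xi_{x,t}\,dx\right)dt,\qquad
\xi_{x,t}=\frac{t^\theta}{\mu_r}(L_{x+t}-L_x)^{-r}.
\end{equation}
Each $\xi_{x,t}$ has the law of $\xi=L_1^{-r}/\mu_r$, and (\ref{Zlag}) averages these variables against a probability measure. By Jensen's inequality and (\ref{mu}), for every integer $k\ge1$,
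$$
\E(Z^k)\le\E(\xi^k)=\mu_r^{-k}\,\frac{\Gamma(1+k\theta)}{\Gamma(1+kr)}\le e\,\mu_r^{-k}\,k!.
$$
Here $\Gamma(1+k\theta)\le k!$ by convexity of $\Gamma$ on $[1,1+k]$, and $\Gamma(1+kr)\ge\int_1^\infty e^{-u}du=1/e$. So $\E(e^{sZ})<\infty$ for $s<\mu_r$. A law whose moment generating function is finite near the origin is determined by its moments \citep[Theorem 30.1]{Bil}.

The variables $\xi_{x,t}$ and $\xi_{y,t}$ are independent when $|x-y|\ge t$. As in (\ref{lag}), the inner integral in (\ref{Zlag}) therefore has variance at most $2t\Var(\xi)$. By Minkowski's inequality,
$$
\sd(Z)\le(1-\theta)(2-\theta)\sd(\xi)\int_0^1t^{-\theta}\sqrt{2t}\,dt=\sqrt2\,(1-\theta)\,\frac{2-\theta}{3/2-\theta}\,\sd(\xi).
$$
The last fraction is at most $2$, so
\begin{equation}\label{rate}
\E\left[(Z-1)^2\right]\le8\left(1-\frac r\alpha\right)^2\left(\frac{\mu_{2r}}{\mu_r^2}-1\right).
\end{equation}
By (\ref{mu}), the last factor is a continuous function of $\alpha\in[r,1]$ which vanishes at $\alpha=1$. The factor before it vanishes at $\alpha=r$. This gives both limits and completes the proof.\qed

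\section{Proofs of Lemmas \ref{renewal} and \ref{lower}}

\noindent{\bf Proof of Lemma \ref{renewal}.}
(i) This is the classical Laplace transform approach to one-sided stable limits; see \citet[Section XIII.6]{Feller}. The function $U(x)=\int_0^xP(\Delta_1>y)dy$ is regularly varying with index $1-\alpha$. Indeed, it tends to $\E(\Delta_1)$ if the mean is finite, and (R1) applies otherwise. By (R2), as $s\downarrow0$,
$$
\phi(s)\sim1-\E(e^{-s\Delta_1})=s\int_0^\infty e^{-sx}dU(x)\sim\Gamma(2-\alpha)\,s\,U(1/s).
$$
Thus $\phi$ is regularly varying at zero with index $\alpha$. By (R3), applied to $x\mapsto1/\phi(1/x)$, the sequence $b_n$ is regularly varying with index $1/\alpha$. If $k_n/n\to t$, then for $s>0$, (\ref{bn}) gives
\begin{equation}\label{laplace}
\E\left(e^{-sT_{k_n}/b_n}\right)=\exp\left(-\frac{k_n}n\,\frac{\phi(s/b_n)}{\phi(1/b_n)}\right)\to e^{-ts^\alpha}.
\end{equation}
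Since $T$ and $L$ have stationary independent increments, (i) follows.

(ii) The ratio $\phi(2s)/\phi(s)$ is continuous and larger than $1$ on $(0,\infty)$. It tends to $2^\alpha$ at zero. It tends to $2$ at infinity, because $\phi(s)/s$ tends to the smallest possible value of $\Delta_1$. Hence it is bounded below by $2^\delta$ for some $\delta>0$. Iterating, and using the monotonicity of $\phi$, we get
\begin{equation}\label{dom}
\frac{\phi(s/b_n)}{\phi(1/b_n)}\ge(s/2)^\delta\qquad\textrm{for all }s\ge1,\ n\ge1.
\end{equation}
We now use the identity $x^{-p}=\Gamma(p)^{-1}\int_0^\infty s^{p-1}e^{-sx}ds$, a standard way to compute inverse moments \citep{Cressie}. By (\ref{laplace}), (\ref{dom}) and dominated convergence,
$$
\E\left[(T_n/b_n)^{-p}\right]=\frac1{\Gamma(p)}\int_0^\infty s^{p-1}\exp\left(-\frac{\phi(s/b_n)}{\phi(1/b_n)}\right)ds\to\frac1{\Gamma(p)}\int_0^\infty s^{p-1}e^{-s^\alpha}ds.
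$$
By the same identity the limit is $\E(L_1^{-p})$. Its value is $\Gamma(p/\alpha)/(\alpha\Gamma(p))=\Gamma(1+p/\alpha)/\Gamma(1+p)$.\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lower}.}
If $\Delta_1$ equals a constant $m$, then $\sigma_Y(h)=\sigma_X(mh)$ is eventually positive and not summable, so $v_n/n\to\infty$ by (\ref{v}). Otherwise $\Delta_1$ takes two values $m\ne m'$ with positive probability. Then $\psi(\lambda)=\E(e^{i\lambda\Delta_1})$ satisfies $|\psi(\lambda)|<1$ whenever $\lambda(m-m')\notin2\pi\mathbb Z$. For these $\lambda$,
$$
K_n(\lambda):=\frac1n\E\left|\sum_{k=1}^ne^{i\lambda T_k}\right|^2=1+2\,\mathrm{Re}\sum_{h=1}^{n-1}\left(1-\frac hn\right)\psi(\lambda)^h\to K(\lambda):=\frac{1-|\psi(\lambda)|^2}{|1-\psi(\lambda)|^2}>0.
$$
The process $X$ has the spectral density $f(\lambda)=(2\pi)^{-1}|\sum_ja_je^{ij\lambda}|^2$, the series converging in $L^2$, and $\int_{-\pi}^\pi f=\sigma_X(0)>0$. By Fatou's lemma,
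$$
\liminf_{n\to\infty}\frac{v_n}n=\liminf_{n\to\infty}\int_{-\pi}^\pi K_n(\lambda)f(\lambda)d\lambda\ge\int_{-\pi}^\pi K(\lambda)f(\lambda)d\lambda>0.
$$
This proves the lemma.\qed

\begin{rem}
The function $K$ is a Poisson kernel, as in the spectral formulas of \citet{PV}. Its use to show that an asymptotic variance is positive is known for transient random walks; see \citet{CC}. In the arXiv version of \citet{OP}, the proof of Lemma 2(i) rules out $\sum_{h\in\mathbb Z}\sigma_Y(h)=0$ using only that $\sigma_Y$ is an eventually positive covariance function. This property alone is not enough: the second difference of an AR(1) process with positive coefficient has it, and its covariances sum to zero. Lemma \ref{lower} supplies this step.
\end{rem}

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{Bil}
Billingsley, P. (1995). {\em Probability and Measure}, 3rd edition. Wiley.

\bibitem[Bingham et~al.(1987)]{BGT}
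Bingham, N.~H., Goldie, C.~M., and Teugels, J.~L. (1987). {\em Regular Variation}. Cambridge University Press.

\bibitem[Cohen and Conze(2023)]{CC}
Cohen, G. and Conze, J.-P. (2023). Empirical process sampled along a stationary process. arXiv:2301.11576.

\bibitem[Cressie et~al.(1981)]{Cressie}
Cressie, N., Davis, A.~S., Folks, J.~L., and Policello, G.~E. (1981). The moment-generating function and negative integer moments. {\em The American Statistician}, 35:148--150.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley.

\bibitem[Giraitis et~al.(2012)]{GKS}
Giraitis, L., Koul, H.~L., and Surgailis, D. (2012). {\em Large Sample Inference for Long Memory Processes}. Imperial College Press.

\bibitem[Ould~Haye and Philippe(2025)]{OP}
Ould~Haye, M. and Philippe, A. (2025). Asymptotics for irregularly observed long memory processes. {\em Stochastic Processes and their Applications}, 185:104631. arXiv:2409.09498.

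\bibitem[Ould~Haye and Philippe(2026)]{OP2}
Ould~Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

\bibitem[Philippe et~al.(2021)]{PRV}
Philippe, A., Robet, C., and Viano, M.-C. (2021). Random discretization of stationary continuous time processes. {\em Metrika}, 84(3):375--400.

\bibitem[Philippe and Viano(2010)]{PV}
Philippe, A. and Viano, M.-C. (2010). Random sampling of long-memory stationary processes. {\em Journal of Statistical Planning and Inference}, 140:1110--1124.

\end{thebibliography}
\end{document}
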